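# How Little Flexibility Is Enough? Backup Capacity in Deep Random Supply Networks Near Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract. Problem definition:** A dedicated backup is assigned to a supplier before disruptions occur. A flexible backup, such as 3D printing (3DP), is assigned afterwards. We ask what this difference is worth in a multi-tier assembly network, and where the flexible resource should be used. We study random tiered networks with independent disruptions, which a small shock $\varepsilon$ has pushed past a nondegenerate "precipice" at which output collapses. **Methodology/results:** For depth at least a constant times $\varepsilon^{-1/2}$, and in the limit of wide tiers, we determine the capacity per firm that prevents collapse, up to powers of $\log(1/\varepsilon)$. Dedicated backup needs capacity $\varepsilon$. 3DP needs $\varepsilon/\min\{L,\varepsilon^{-1/2}\}$ if disruptions are visible $L$ tiers downstream, and hence $\varepsilon^{3/2}$ under full visibility. A simple policy attains these rates with only an $O(\varepsilon)$ fraction of parts qualified for printing. The lower bounds hold for all policies, even with full knowledge of the network map. For intermediate visibility, the bounds match up to constants. **Managerial implications:** In this model, the capacity advantage of flexibility is unbounded near the precipice, although disruptions are not rare. Realizing it requires visibility, which substitutes for capacity over about $\varepsilon^{-1/2}$ tiers. Printers should serve the few failed parts that start long chains of recovery.

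**Key words:** 3D printing, Supply chain resilience, Assembly networks, Visibility, Branching processes

## 1. Introduction

A missing part can stop a production line, which then starves its customers and their customers in turn. Firms can prepare by reserving a dedicated backup for particular suppliers. They can also buy flexible capacity, such as 3D printers, and decide what to make once they know what has failed.

He et al. (2025) compare these strategies for a firm and its direct suppliers. They argue that a little flexible capacity goes a long way, although the cost savings in their case study are modest. They close by asking what happens in assembly networks, and where in such a network 3DP is most valuable.

Depth changes the problem. Elliott et al. (2022) show that deep assembly networks have a *precipice*: when the reliability of supply relationships falls below a critical level, output drops from a substantial value to zero. They also show that, for a range of parameters, equilibrium investment puts the network exactly on the precipice. It is therefore natural to ask how much backup absorbs a small shock $\varepsilon$ at that point.

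We answer this question for wide, random, tiered networks with independent disruptions, a nondegenerate precipice, and depth at least a constant times $\varepsilon^{-1/2}$. Let $\Lambda=\log(1/\varepsilon)$. Let $L$ be the number of downstream tiers whose disruptions are visible when a printing decision is made. For small $\varepsilon$, the capacity per firm that prevents collapse obeys the following bounds.

| Strategy | Necessary | Sufficient |
|---|---|---|
| Dedicated backup | $c\varepsilon/\Lambda^2$ | $C\varepsilon$ |
| 3DP, any $L\ge1$ | $c\varepsilon/(\Lambda\min\{L+\Lambda,\varepsilon^{-1/2}\})$ | $C\varepsilon/\min\{L,\varepsilon^{-1/2}\}$ |
| 3DP, $\Lambda\le L\le\varepsilon^{-1/2+\zeta}$, fixed $\zeta>0$ | $c\varepsilon/(L\Lambda)$ | $C\varepsilon/(L\Lambda)$ |
| 3DP, full visibility | $c\varepsilon^{3/2}/\Lambda$ | $C\varepsilon^{3/2}$ |

Thus, up to logarithms, a capacity $\kappa$ absorbs a shock of size $\kappa$ if it is dedicated, and of size $\kappa^{2/3}$ if it is flexible and fully informed.

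This gain differs from ordinary pooling. In a single tier where suppliers fail with probability $p$, a dedicated backup is useful with probability $p$, so flexibility saves a factor $1/p$. In our networks $p$ stays bounded away from zero. The gain instead comes from recovery cascades. At the precipice, restoring a failed firm restores one customer on average. Most cascades soon die, but about one in $\ell$ lasts for $\ell$ tiers and then contains about $\ell$ firms per tier. Dedicated backup pays for all the cascades. A printer can pay for the long ones only.

The harder task is to show that nothing does much better. Inputs are complements, so several repairs can together restore a firm that none would restore alone. A planner may search over all such combinations. Moreover, cascades become supercritical once the network starts to fall.

Our contributions are as follows:

- In Section 2, we formulate the backup problem for general monotone production rules. These include multisourcing with link failures or supplier failures.
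- In Section 3, we state the bounds above. We also determine, up to logarithms, how many parts must be qualified for printing in advance.
- In Section 4, we give a policy that attains the upper bounds and identifies where to print.
- In Section 5, we give a lower bound for all policies, regardless of computational effort.

### 1.1. Additional Related Literature

The value of limited flexibility is well established in manufacturing and queueing (Jordan and Graves 1995, Bassamboo et al. 2012, Tsitsiklis and Xu 2013) and for backup supply (Saghafian and Van Oyen 2016, He et al. 2025). Those models have no multi-tier cascade of input shortages.

Our network is a finite version of that of Elliott et al. (2022), and the precipice is their discovery. Their planner and firms invest in reliability before disruptions occur. Papachristou et al. (2023) bound the failure rate that a given architecture tolerates. Yuan et al. (2017) show that randomly reinforced nodes can remove abrupt collapse in interdependent networks. We study backups chosen optimally *after* disruptions, and compare them with the best choice made beforehand.

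Optimal seed sets have been studied for related threshold processes, through worst-case complexity (Bhawalkar et al. 2015), the cavity method (Guggiola and Semerjian 2015), and greedy algorithms (Schmidt et al. 2019). We know of no earlier result giving the exponent $3/2$ or the trade-off with visibility.

Several ingredients are borrowed. Critical cascades at discontinuous transitions appear in Goltsev et al. (2006) and Zhou et al. (2014). The time scale $\varepsilon^{-1/2}$ is the classical passage time near a tangency (Pomeau and Manneville 1980). Ranking nodes by their influence at a fixed distance is the idea of Morone and Makse (2015). Union bounds over seed sets are standard (e.g., Feige et al. 2017), as are estimates for critical branching processes (Athreya and Ney 1972). We prove the versions that we need.

## 2. Model Setup

There are tiers $0,1,\dots,H$, ordered from upstream to downstream, with $N$ firms in each. All firms in tier 0 function.

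A firm $v$ in tier $t\ge1$ has $d$ supplier *slots*. Each slot points to an independent, uniformly random firm in tier $t-1$. We call the collection of all slots the *map*. The firm also has a *rule*, a nondecreasing function $g_v:\{0,1\}^d\to\{0,1\}$, which says whether it can produce given the states of its suppliers. Rules encode disruptions. They are i.i.d. with law $\pi_\varepsilon$, independently of the map, and each probability $\pi_\varepsilon(g)$ is continuously differentiable in $\varepsilon\ge0$ near zero.

Events occur in the following order.

i) The planner sees the map and chooses a *catalog* of firms whose parts can be backed up.

ii) The rules are drawn.

iii) For each tier $t\ge1$, the planner chooses a set $S_t$ of catalog firms in that tier to back up. Under *visibility* $L\in\{1,2,\dots,\infty\}$, this set may depend on the entire map and on the rules in tiers up to $t+L$.

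iv) A firm in tier $t$ *functions* if it is in $S_t$, or if its rule equals 1 at the states of its suppliers.

The planner may randomize. A policy has *capacity* $\kappa$ if $\sum_t|S_t|\le\kappa NH$ always, and *catalog size* $\chi$ if its catalog has at most $\chi NH$ firms. A *dedicated* policy backs up its entire catalog. Let $r_t$ be the fraction of tier $t$ that functions. *Output* is
$$Y=\frac1H\sum_{t=1}^H r_t .$$

We let $N\to\infty$ with $\varepsilon$, $L$ and $H$ fixed, and policies may depend on $N$. "With high probability" (w.h.p.) and $o(1)$ refer to this limit, with $o(1)$ understood in probability.

### 2.1. The Precipice

Let $F_\varepsilon(r)$ be the probability that a firm can produce when its suppliers function independently with probability $r$. Without backup, $r_t=F_\varepsilon(r_{t-1})+o(1)$. We assume throughout that $\varepsilon=0$ is a nondegenerate precipice.

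**ASSUMPTION 1 (Nondegenerate Precipice).** *There is $r_c\in(0,1)$ such that:*

(i) *$F_0(r_c)=r_c$, and $F_0(r)<r$ for all other $r\in(0,1]$;*

(ii) *$F_0''(r_c)<0$, and $F_0'\le1$ on $[r_c,1]$;*

(iii) *$\partial_\varepsilon F_\varepsilon(r_c)<0$ at $\varepsilon=0$.*

At $\varepsilon=0$, a deep network sustains output $r_c$. After a small shock, it collapses.

For the main examples, suppose each firm needs $m$ inputs and has $n$ suppliers for each, so that $d=mn$. Put $h(y)=(1-(1-y)^n)^m$. If each link operates independently with probability $x$, the recursion is $r\mapsto h(xr)$, as in Elliott et al. (2022). If instead each firm is shut down with probability $1-x$, it is $r\mapsto xh(r)$.

**LEMMA 1 (Multisourcing Networks).** *For all $m,n\ge2$, there is $x_c\in(0,1)$ such that both examples satisfy Assumption 1 with $x=x_c-\varepsilon$.*

### 2.2. Additional Model Discussion

A printed part and a dedicated backup have the same effect: the part is available whatever happens upstream. Only the timing of the choice differs, so the comparison isolates flexibility.

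The catalog represents advance work such as preparing and certifying designs. Production is all-or-nothing, and all parts use equal capacity. The shock $\varepsilon$ is common to all firms and known to the planner. Given the shock, disruptions are independent.

## 3. The Capacity Needed to Prevent Collapse

Fix any target $\rho\in(0,r_c)$. The constants $c,C>0$ depend only on the family $(\pi_\varepsilon)$ and on $\rho$, and may change between occurrences. All results hold under Assumption 1, for $\varepsilon$ below a threshold with the same dependence. Proofs are in Appendix A.

**THEOREM 1 (A Little Flexibility Is Enough).** *For all $H$ and $L$, there is a policy with visibility $L$, catalog size $C\varepsilon$, and capacity*
$$\kappa= \frac{C\varepsilon}{\min\{L,\varepsilon^{-1/2}\}},$$
*under which, w.h.p., $r_t\ge r_c$ in every tier. A dedicated policy achieves the same with capacity $C\varepsilon$.*

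This policy preserves the pre-shock output. The next theorem shows that much smaller resources cannot preserve even the fixed level $\rho$.

**THEOREM 2 (Much Less Is Not Enough).** *Suppose $H\ge C\varepsilon^{-1/2}$. Then $Y\le\rho$ w.h.p. in each of the following cases.*

(i) *The policy has visibility $L$, any catalog, and capacity*
$$\kappa\le\frac{c\,\varepsilon}{\Lambda\min\{L+\Lambda,\varepsilon^{-1/2}\}}.$$

(ii) *The policy has catalog size $\chi\le c\varepsilon/\Lambda^2$, with any capacity and visibility. In particular, this covers dedicated policies with capacity at most $c\varepsilon/\Lambda^2$.*

The depth condition is necessary. A network with at most $c\varepsilon^{-1/2}$ tiers stays above $r_c$ without backup (see (1) below).

Together, the theorems say that up to logarithms the planner needs two things: a catalog of size $\varepsilon$, and a capacity of $\varepsilon/\min\{L,\varepsilon^{-1/2}\}$. Both can be attained at once. For intermediate visibility, a larger catalog closes the logarithmic gap in capacity.

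**THEOREM 3 (Exact Order under Intermediate Visibility).** *Fix $\zeta\in(0,1/2)$, and let the constants and the threshold for $\varepsilon$ also depend on $\zeta$. If $\Lambda\le L\le\varepsilon^{-1/2+\zeta}$, then a policy with visibility $L$, an unrestricted catalog, and capacity $C\varepsilon/(L\Lambda)$ keeps $r_t\ge r_c$ in every tier w.h.p. Hence, for $H\ge C\varepsilon^{-1/2}$, the least capacity that gives $Y>\rho$ w.h.p. is*
$$\Theta\!\left(\frac{\varepsilon}{L\log(1/\varepsilon)}\right).$$

These results also compare costs. Suppose a dedicated backup costs $c^{\rm DB}$, a unit of printing capacity costs $c^{\rm 3DP}$ including its use, and the catalog is free. For $H\ge C\varepsilon^{-1/2}$, Theorems 1 and 2 bound the ratio of the least costs of securing $Y>\rho$:
$$\frac{\text{cost with 3DP}}{\text{cost with dedicated backup}}\le C\,\frac{c^{\rm 3DP}}{c^{\rm DB}}\cdot\frac{\Lambda^2}{\min\{L,\varepsilon^{-1/2}\}}.$$
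For fixed prices, this tends to zero with $\varepsilon$ whenever $L/\Lambda^2\to\infty$. If catalog entries have a fixed positive price, Theorem 2(ii) shows that in the same limit the catalog, rather than the printers, is the leading expense.

## 4. Where to Print

Our policy divides the network into blocks of $\ell\le L$ tiers. In each block, it traces disjoint recovery cascades from a small set of candidates, and prints those whose cascades reach the end of the block. Set $a=r_c+\sqrt\varepsilon$ and $\mu=1-1/(2\ell)$.

**Algorithm 1 (Cascade Printing).** *Require:* a block length $\ell$ and a candidate density $q$.

In each of the tiers $\ell,2\ell,\dots$, put an independent uniformly random set of $\lceil 2qN/(1-r_c)\rceil$ firms in the catalog. Then, for $t=0,\ell,2\ell,\dots$ with $t+\ell\le H$:

1. *Base.* Without consulting the catalog of tier $t$, choose $\lceil aN\rceil$ firms of that tier that function before any printing there. Call them the base. In each of the next $\ell$ tiers, the base consists of the firms that could produce if only the base of the preceding tier functioned.
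2. *Candidates.* Choose $\lfloor qN\rfloor$ catalog firms of tier $t$ outside the base, and give each its own color. If $t=0$, use any firms outside the base.
3. *Tracing.* Proceed through the next $\ell$ tiers. A firm is *eligible* if exactly one of its slots points to a colored firm, and it cannot produce from the base alone but can with this additional supplier. Given the earlier tiers, let $\varphi/N$ be the probability that a firm is eligible through a specified colored firm. An eligible firm inherits that color with probability $\mu/\varphi$, independently.
4. *Printing.* Back up each candidate whose color appears in tier $t+\ell$. At $t=0$, the candidates already function.

If a step is infeasible or the capacity is exhausted, stop printing.

Without backup, a block loses $O(\varepsilon\ell)$ in density. Candidates of density $q=C\varepsilon\ell$ make up this loss, and only an $O(1/\ell)$ fraction of them need printing. Each block therefore uses $O(\varepsilon N)$ units, regardless of its length. The length is limited to order $\varepsilon^{-1/2}$, because our cascades are near-critical only when $q=O(1/\ell)$.

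## 5. Why No Policy Does Much Better

Theorem 2 follows from a statement about windows of consecutive tiers.

**PROPOSITION 1 (Every Window Needs Backup).** *There is an integer $M\le C\varepsilon^{-1/2}$ with the following property. For every policy with visibility $L$ and every $t\in[M,H]$, w.h.p. either $r_t\le\rho/2$ or*
$$\sum_{j=t-M+1}^{t}|S_j|>\frac{cN\sqrt\varepsilon}{\Lambda\min\{L+\Lambda,\varepsilon^{-1/2}\}}.$$

A planner can beat the recursion $r\mapsto F_\varepsilon(r)$ by restoring firms whose customers happen to respond well. We bound this advantage by comparing nested trajectories of the network. Their difference has variance at most a constant times their distance, and one exponential inequality controls it for all small backup plans at once.

Three comparisons are used. Restarting the network from a fully functioning tier controls the planner during the collapse. Omitting recent backups measures the benefit of visibility. Averaging over unseen disruptions shows that the map alone helps for only $O(\Lambda)$ further tiers.

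## 6. Conclusion

In deep random assembly networks just past a precipice, choosing backups after disruptions changes the exponent of the required capacity from $1$ to $3/2$. The full gain requires visibility across about $\varepsilon^{-1/2}$ tiers, up to logarithms, and further visibility adds at most a logarithmic factor.

We have not determined the exact logarithmic factors for dedicated backup or for full visibility. The results are asymptotic, and the constants are not calibrated to an industry. Networks with hubs, cycles or locally correlated disruptions remain open.

## Appendix A: Omitted Proofs

### A.1. Background Results

Write $F=F_\varepsilon$, let $F^j$ be its $j$th iterate, and put
$$\Delta(r)=\varepsilon+(r-r_c)^2.$$
Let $\Phi:[0,1]^d\to[0,1]$ be the multilinear extension of $\mathbb E g$, so that $F(r)=\Phi(r,\dots,r)$. Then $F'(r)=\sum_i\partial_i\Phi(r,\dots,r)$ is the sum over slots of the probability that the slot is pivotal. In particular, $0\le F'\le d$.

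**LEMMA 2 (Drift and Averaging).** *There are constants $c_1,\gamma\in(0,1)$ and $C_1\ge1$ such that, for small $\varepsilon$:*

(a) *$r-F(r)\ge c_1\Delta(r)$ on $[\rho/4,1]$, and $r-F(r)\le C_1\Delta(r)$ on $[0,1]$.*

(b) *$1-C_1(\varepsilon+|r-r_c|)\le F'(r)\le1+C_1(\varepsilon+(r_c-r)^+)$ on $[0,1]$.*

(c) *If $U_1,\dots,U_d$ are i.i.d. in $[0,1]$ with mean $r$, and $|r-r_c|\le c_1$, then $\operatorname{Var}\Phi(U_1,\dots,U_d)\le\gamma\operatorname{Var}U_1$.*

*Proof.* The coefficients of $F$ and $F_0$ differ by $O(\varepsilon)$, and Assumption 1(i) gives $F_0'(r_c)=1$. By Taylor's theorem, compactness and Assumption 1(i)–(ii), $r-F_0(r)$ is at most $C(r-r_c)^2$ on $[0,1]$ and at least $c(r-r_c)^2$ on $[\rho/4,1]$. By (iii), $F\le F_0-c\varepsilon$ in a fixed neighborhood of $r_c$. On the rest of $[\rho/4,1]$, $r-F_0(r)$ is bounded away from zero. This proves (a). Part (b) follows from (ii) and the Lipschitz continuity of $F_0'$.

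For (c), put $V=\operatorname{Var}U_1\le r(1-r)$. Expanding the multilinear function $\Phi$ about $(r,\dots,r)$ gives
$$\operatorname{Var}\Phi(U)=\sum_{\emptyset\ne A\subseteq\{1,\dots,d\}}\big(\partial_A\Phi(r,\dots,r)\big)^2V^{|A|}.$$
The ratio of this expression to $V$ is nondecreasing in $V$, so it is largest for Bernoulli variables. Since $0\le\Phi\le F(1)$ and $\mathbb E\Phi(U)=F(r)$, the ratio is at most
$$\frac{F(r)(F(1)-F(r))}{r(1-r)}.$$
At $(r,\varepsilon)=(r_c,0)$, this equals $(F_0(1)-r_c)/(1-r_c)<1$. Continuity proves (c), after decreasing $c_1$. $\square$

Define $T=\lfloor 1/(10dC_1\sqrt\varepsilon)\rfloor$, and recall that $a=r_c+\sqrt\varepsilon$. For $1\le j\le2T$,
$$F^j(a)\ge a-2C_1\varepsilon j\ge r_c+\tfrac12\sqrt\varepsilon,\qquad F^j(a)\le F^j(1)\le r_c+\frac1{c_1j}.\tag{1}$$
The first bound follows by induction, since $F$ is nondecreasing and $F(r)\ge r-2C_1\varepsilon$ on $[r_c,a]$. For the last, $\delta_j=F^j(1)-r_c$ is positive and satisfies $\delta_{j+1}\le\delta_j-c_1\delta_j^2$. Hence $1/\delta_{j+1}\ge1/\delta_j+c_1$.

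**LEMMA 3 (Cascade Sizes).** *Let $(Z_j)$ be a Galton–Watson process with $Z_0=1$ and Poisson offspring of mean $\mu=1-1/(2\ell)$.*

(a) *$\mathbb P(Z_j>0)\le3/(j+3)$ for all $j$, and $\mu^\ell\ge1/2$.*

(b) *There is an absolute constant $C_2\ge2$ such that $\mathbb P(Z_\ell\ge j\ell/24)\ge C_2^{-j}/\ell$ for all integers $1\le j\le\ell/4$.*

*Proof.* The survival probabilities satisfy $p_{j+1}=1-e^{-\mu p_j}\le p_j-p_j^2/3$, so $1/p_{j+1}\ge1/p_j+1/3$. Together with Bernoulli's inequality, this gives (a).

For (b), let $k=\lfloor\ell/2\rfloor$ and $Z=Z_{\ell-k}$. We have $\mathbb EZ\ge1/2$, $\mathbb EZ^2\le2\ell$ and $\mathbb P(Z>0)\le6/\ell$. Thus $\mathbb E[Z;\,Z\ge\ell/24]\ge1/4$, and Cauchy–Schwarz gives $\mathbb P(Z\ge\ell/24)\ge1/(32\ell)$.

Call an individual in generation $k$ *good* if it has at least $\ell/24$ descendants in generation $\ell$. Call an earlier individual good if it has a good child. Let $\alpha_i$ be the probability of being good in generation $i\le k$. Then $\alpha_i=1-e^{-\mu\alpha_{i+1}}$, so $1/\alpha_i\le1+1/(\mu\alpha_{i+1})$. It follows that $\alpha_i\ge1/(65\ell)$ for all $i\le k$.

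Given that the root is good, the good individuals form a branching process. Its offspring laws are Poisson conditioned to be positive, with parameters $\lambda=\mu\alpha_{i+1}\in[1/(130\ell),1]$. Such a variable is at least 2 with probability $1-\lambda/(e^\lambda-1)\ge\lambda/3$. The process therefore dominates one in which each individual has two children with probability $p=1/(390\ell)$, and one child otherwise.

In the latter process, consider the outcomes with exactly $j-1$ splits, in distinct generations. The $i$th split can occur at any of $i$ individuals. Since $j-1\le k/2$, these outcomes have probability at least
$$\binom{k}{j-1}(j-1)!\,p^{j-1}(1-p)^{jk}\ge(kp/2)^{j-1}(1-p)^{jk}\ge C^{-j}.$$
Multiplying by $\alpha_0$ proves (b). $\square$

The next lemma handles all backup plans at once. Consider tiers $1,\dots,M$, with $M$ fixed, and a finite family $\mathcal S$ of deterministic plans. A *test* at tier $t$ assigns to each plan variables $X_1,\dots,X_N\in[0,1]$ with two properties. They are functions of the slots and rules in tiers up to $t$. Conditional on the earlier tiers, they are i.i.d. Write $\bar X$ for their average, $\hat X$ for their conditional mean, and $\sigma^2$ for their conditional variance. Note that $\sigma^2\le\hat X$.

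**LEMMA 4 (Uniform Deviations).** *Suppose there are at most ten tests per tier. W.h.p., for every plan in $\mathcal S$ there are numbers $J_t\ge0$ such that*
$$\sum_tJ_t\le\frac{10\log|\mathcal S|}{N}+o(1),$$
*with $o(1)$ uniform over plans, and every test at tier $t$ satisfies*
$$|\bar X-\hat X|\le\lambda\sigma^2+J_t/\lambda\qquad\text{for all }\lambda\in(0,1].\tag{2}$$

*Proof.* Arrange the tests into ten sequences, each with at most one test per tier. Fix a sequence, a plan, and $(\lambda_t)\in[-1,1]^M$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and conditioning successively,
$$\mathbb E\exp\Big(N\sum_t\big[\lambda_t(\bar X_t-\hat X_t)-\lambda_t^2\sigma_t^2\big]\Big)\le1.$$
Apply Markov's inequality, with a union bound over plans and over a grid of mesh $1/N$ in $[-1,1]^M$. The grid has polynomially many points, and the sum is 3-Lipschitz in each $\lambda_t$. Thus, w.h.p., the sum is at most $(\log|\mathcal S|)/N+o(1)$ for all plans and all $(\lambda_t)$.

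Let $J_t$ be the sum, over the tests at tier $t$, of $\max_{|\lambda|\le1}[\lambda(\bar X-\hat X)-\lambda^2\sigma^2]$. Each maximum is nonnegative, and both claims follow. $\square$

### A.2. Proofs from Section 2

*Proof of Lemma 1.* On $(0,1)$, $h''(y)$ has the sign of
$$(m-1)n(1-y)^n-(n-1)\big(1-(1-y)^n\big).$$
This decreases strictly from a positive to a negative value. Hence $yh'(y)-h(y)$, whose derivative is $yh''(y)$, first rises from $0$ and then falls to $-1$. It has a unique zero $y^*\in(0,1)$, and $h''<0$ on $[y^*,1)$. The point $y^*$ is the unique maximizer of $h(y)/y$ on $(0,1]$, and the maximum exceeds $h(1)=1$.

Set $x_c=y^*/h(y^*)$. Assumption 1(i) holds with $r_c=h(y^*)$ for link failures, and with $r_c=y^*$ for firm failures. Part (ii) follows from the concavity of $h$ beyond $y^*$. Part (iii) follows from $h(y^*)>0$ and $h'(y^*)>0$. $\square$

### A.3. Proofs of the Upper Bounds

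*Analysis of one block.* Run Algorithm 1 with $\ell\le\min\{L,T\}$ and
$$q\le\frac1{8d^2\ell},\qquad \frac{2q}{1-r_c}<1.\tag{3}$$
Suppose at least $\lceil aN\rceil$ firms of tier $t$ function before printing there. This holds at $t=0$.

Earlier printing decisions use neither the catalog of tier $t$ nor any data from tiers beyond $t$. The base is therefore independent of that catalog. Since $1-a>2(1-r_c)/3$ for small $\varepsilon$, there are enough candidates w.h.p. The base and the candidates are also independent of the slots and rules in later tiers.

By the conditional law of large numbers, the base has density $F^j(a)+o(1)$ in tier $t+j$, for $j\le\ell$. By (1) and Lemma 2(a), $F^j(a)\in[r_c+\sqrt\varepsilon/2,\,a]$.

Suppose the preceding tier has base density $r$ and colored density $z\le q+o(1)$. A given slot points to a specified colored firm with probability $1/N$. The firm is then eligible if that slot is pivotal given the base states of the other slots, and no other slot points to a colored firm. Summing over slots and using Lemma 2(b),
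$$\varphi\ge F'(r)-d^2z\ge1-2C_1\sqrt\varepsilon-\frac1{8\ell}-o(1)\ge1-\frac1{5\ell}-\frac1{8\ell}-o(1)>\mu.$$
Step 3 is therefore feasible. Each firm in the new tier independently inherits its color from any specified colored firm with probability $\mu/N$. The new colored density is $\mu z+o(1)$.

By induction, the colored density in tier $t+\ell$ is $q\mu^\ell+o(1)$. The color counts evolve by multinomial sampling, so the counts of any two specified colors converge in law to independent copies of the process in Lemma 3. Chebyshev's inequality now gives, for each fixed $k$,
$$\frac1N\#\{\text{colors held by at least $k$ firms in tier }t+\ell\}=q\,\mathbb P(Z_\ell\ge k)+o(1).\tag{4}$$

All base firms function. By monotonicity of the rules, if a candidate functions, so does every firm of its color. Color classes are disjoint from each other and from the base.

By (1), the base loses at most $2C_1\varepsilon\ell+o(1)$ in density over the block. The hypothesis for the next block therefore holds w.h.p. provided that
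$$\text{the backed-up colors cover at least }(3C_1\varepsilon\ell-o(1))N\text{ firms in tier }t+\ell.\tag{5}$$
The base alone keeps every tier of the block above $r_c$. This also applies to a final incomplete block. As $H$ is fixed, these events hold w.h.p. in all blocks simultaneously.

*Proof of Theorem 1.* Take $\ell=\min\{L,T\}$ and $q=6C_1\varepsilon\ell$. The definition of $T$ gives (3) for small $\varepsilon$. Step 4 backs up every color present in tier $t+\ell$. These cover a density $q\mu^\ell+o(1)\ge3C_1\varepsilon\ell-o(1)$, so (5) holds.

By (4) and Lemma 3(a), each block prints at most $3qN/\ell=18C_1\varepsilon N$ parts w.h.p. There are at most $H/\ell$ printing tiers, so capacity $18C_1\varepsilon/\ell$ suffices. The catalog has at most $CqNH/\ell\le C\varepsilon NH$ firms. Finally, backing up the entire catalog is a dedicated policy that does at least as well. $\square$

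*Proof of Theorem 3.* For small $\varepsilon$ we have $L\le T$. Take $\ell=L$ and $q=1/(8d^2\ell)$, which satisfy (3). Put
$$j=\big\lfloor\Lambda\min\{1/4,\ \zeta/\log C_2\}\big\rfloor.$$
Then $1\le j\le\ell/4$ and $C_2^{-j}\ge\varepsilon^\zeta$. By (4) and Lemma 3(b), the number of colors held by at least $j\ell/24$ firms in tier $t+\ell$, divided by $N$, is at least
$$\frac{\varepsilon^\zeta}{8d^2\ell^2}-o(1)\ge\frac{\varepsilon^{1-\zeta}}{8d^2}-o(1).$$
For small $\varepsilon$, this exceeds $72C_1\varepsilon/j$ w.h.p. In Step 4, back up only $\lceil72C_1\varepsilon N/j\rceil$ of these candidates. Then (5) holds, and the capacity is $O(\varepsilon/(j\ell))=O(\varepsilon/(L\Lambda))$. The matching lower bound is Theorem 2(i), since $L+\Lambda\le2L$. $\square$

### A.4. Proofs of the Lower Bounds

*Proof of Proposition 1.* Let $\gamma'=(1+\gamma)/2$ and $C_3=2/\log(1/\gamma')$. Define
$$\ell=\min\{L+\lceil C_3\Lambda\rceil,\,T\},\qquad M=2T+\Big\lceil\frac{40}{c_1\sqrt\varepsilon}\Big\rceil,\qquad B=\frac{\eta\sqrt\varepsilon}{\ell\Lambda}.$$
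Here $\eta\in(0,1)$ is a small constant. The constants $C$ in Steps 1–5 do not depend on $\eta$. We choose $\eta$ first and then take $\varepsilon$ small. Note that $\sqrt\varepsilon\le1/(10\ell)$, and that $\ell\to\infty$ uniformly in $L$ as $\varepsilon\to0$.

Relabel the window as tiers $1,\dots,M$. Keep the policy's backup sets, but declare all firms of tier 0 functioning. This can only increase $r_M$. Since $\ell\le C\min\{L+\Lambda,\varepsilon^{-1/2}\}$, it suffices to show that, w.h.p., $r_M\le\rho/2$ whenever the window contains at most $BN$ backups.

**Step 1: Trajectories and tests.** For $x\in[0,1]^N$, let $|x|$ be the average entry. For a binary state $x$ of tier $t-1$, let $G_tx$ be the state of tier $t$ without backup, and define the *surplus*
$$e_t(x)=|G_tx|-F(|x|).$$
Let $\Phi_tx$ be obtained in the same way, but with every rule replaced by $\Phi$. This is defined for all $x\in[0,1]^N$.

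Let $\mathcal S$ consist of all plans $(S_1,\dots,S_M)$ with at most $BN$ backups. For small $\varepsilon$,
$$\frac{\log|\mathcal S|}N\le B\log\frac{eM}{B}\le2B\Lambda=\frac{2\eta\sqrt\varepsilon}{\ell}.$$
For any plan, let $w_t$ be the resulting state, and write $r_t=|w_t|$ and $\beta_t=|S_t|/N$. Then
$$r_t\le F(r_{t-1})+e_t(w_{t-1})+\beta_t.\tag{6}$$

Split the window into blocks $I_b=\{b\ell+1,\dots,(b+1)\ell\}$, for $b\ge0$, ignoring tiers beyond $M$. For each $b\ge1$, define the following trajectories on $I_{b-1}\cup I_b$:

- $u$ starts from the all-ones state in tier $(b-1)\ell$ and receives no backups.
- $y$ starts from the same state and receives the backups of the plan.
- $w'$ starts from $w_{(b-1)\ell}$ and receives no further backups.
- If $\ell<T$, let $\theta=(b-1)\ell+L$. Put $\bar w_\theta=w'_\theta$, and $\bar w_t=\Phi_t\bar w_{t-1}$ for $t>\theta$.

Monotonicity gives $u\le y$ and $w'\le w\le y$.

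For each pair $(x,x')\in\{(u,y),(w,y),(w',w)\}$, use the entries of $G_tx'_{t-1}-G_tx_{t-1}$ as a test. Where $\bar w$ is defined and $t>\theta$, also use the tests $\bar w_{t,v}$ and $(\bar w_{t,v}-F(|\bar w_{t-1}|))^2$. Each tier belongs to at most two of the sets $I_{b-1}\cup I_b$, so it has at most ten tests.

We work on the event of Lemma 4. It covers all plans in $\mathcal S$, and so it covers the policy's plan whenever that plan has at most $BN$ backups. With $D_t=\ell J_t+\beta_t$,
$$\sum_{t=1}^MD_t\le22\eta\sqrt\varepsilon.\tag{7}$$
The test for a pair has conditional mean $F(|x'_{t-1}|)-F(|x_{t-1}|)\le d(|x'_{t-1}|-|x_{t-1}|)$. Thus (2) gives
$$|e_t(x'_{t-1})-e_t(x_{t-1})|\le\lambda d\,(|x'_{t-1}|-|x_{t-1}|)+J_t/\lambda,\qquad 0<\lambda\le1.\tag{8}$$

**Step 2: Growth of a gap.** Let $(x,x')$ be $(u,y)$ or $(w',w)$, and put $z_t=|x'_t|-|x_t|$. Initially the gap is zero. If $|x_{t-1}|\ge r_c-3/\ell$, then Lemma 2(b) and (8) with $\lambda=1/\ell$ give
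$$z_t\le(1+C/\ell)z_{t-1}+D_t.$$
Put $D^{(b)}=\sum_{t\in I_{b-1}\cup I_b}D_t$. There are at most $2\ell$ steps. Hence, provided $|x|\ge r_c-3/\ell$ in all tiers from $(b-1)\ell$ to $t-1$,
$$z_t\le CD^{(b)}\le1/\ell.\tag{9}$$
The last inequality holds for small $\eta$, by (7).

**Step 3: Comparison with a restarted network.** The law of large numbers gives $|u_t|=F^{t-(b-1)\ell}(1)+o(1)$ and $e_t(u_{t-1})=o(1)$. By (1), $|u|\ge r_c$ throughout $I_{b-1}\cup I_b$ w.h.p., so (9) applies to $(u,y)$. For $t\in I_b$, (1) and (9) then give
$$r_{t-1}\le|y_{t-1}|\le r_c+C/\ell.\tag{10}$$

Write $\delta=|r_{t-1}-r_c|$. Applying (8) to $(u,y)$ and to $(w,y)$,
$$e_t(w_{t-1})\le C\lambda(1/\ell+\delta)+2J_t/\lambda+o(1).$$
Suppose that $\delta\ge1/\ell$ or $\ell=T$. In either case, $(1/\ell+\delta)^2\le C\Delta(r_{t-1})$. Taking $\lambda$ to be a small enough constant multiple of $1/\ell+\delta$ yields
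$$e_t(w_{t-1})\le\tfrac12c_1\Delta(r_{t-1})+CD_t+o(1).$$
Combining this with (6), we obtain
$$r_t\le\max\big\{\rho/4,\ r_{t-1}-\tfrac12c_1\Delta(r_{t-1})\big\}+\xi_t,\tag{11}$$
with $0\le\xi_t\le CD_t+o(1)$. For $r_{t-1}\ge\rho/4$, this uses Lemma 2(a). For $r_{t-1}<\rho/4$, it uses $F(r_{t-1})\le\rho/4-c_1\Delta(\rho/4)$ and $\Delta(r_{t-1})\le2\Delta(\rho/4)$.

We claim that (11) holds for all $2\ell<t\le M$, with nonnegative $\xi_t$ satisfying
$$\sum_t\xi_t\le\sqrt\varepsilon.\tag{12}$$
If $\ell=T$, this now follows from (7) for small $\eta$. The next step treats the other case.

**Step 4: Limited visibility.** Suppose $\ell=L+\lceil C_3\Lambda\rceil<T$. Let $\tau$ be the first tier with $r_\tau<r_c-2/\ell$, or $\infty$ if there is none. Since $w$ dominates the trajectory without backups, (1) gives $\tau>2T>2\ell$ w.h.p.

First consider $t>\tau$. For small $\eta$, the errors $\xi_t$ of Step 3 sum to less than $1/\ell$. Also $\rho/4\le r_c-2/\ell$. By induction using (11), $r_t$ stays below $r_c-1/\ell$ after $\tau$. Step 3 therefore applies to every $t>\tau$.

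Now consider $t\in I_b$, with $b\ge2$ and $t\le\tau$. In every tier before $\tau$, the bound $z\le1/\ell$ for the pair $(w',w)$ implies $|w'|\ge r_c-3/\ell$. By induction, (9) holds for this pair through tier $t$. Hence (8) gives
$$e_t(w_{t-1})\le e_t(w'_{t-1})+CD^{(b)}/\ell+D_t.\tag{13}$$
Together with (10), this argument also shows that $|w'_j|$ is within $C/\ell$ of $r_c$ for $(b-1)\ell\le j<t$.

To bound $e_t(w'_{t-1})$, we use the information constraint. We claim that, for the policy's plan,
$$|w'_j|=|\bar w_j|+o(1)\qquad\text{for }\theta\le j\le(b+1)\ell.\tag{14}$$
Condition on the entire map, the planner's randomization, and the rules in all tiers up to $\theta$. The backups through tier $(b-1)\ell$ are then determined, and so is $w'_\theta$. The later rules remain independent.

Unfold the suppliers of a firm $v$ in tier $j$ into a tree, going back to tier $\theta+1$. If no firm is repeated in this tree, multilinearity shows that the conditional mean of $w'_{j,v}$ is $\bar w_{j,v}$. Two firms with disjoint trees have conditionally independent states. The trees have size bounded independently of $N$, so the expected fraction of exceptional firms, or of exceptional pairs, is $O(1/N)$. Thus $\mathbb E(|w'_j|-|\bar w_j|)^2=O(1/N)$, which proves (14).

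Let $V_j\le1$ be the empirical variance of the entries of $\bar w_j$. For $\theta<j\le t$, (14) shows that $|\bar w_{j-1}|$ is within $c_1$ of $r_c$. For a deterministic plan and given earlier tiers, an entry of $\bar w_j$ is $\Phi$ evaluated at $d$ independent uniformly chosen entries of $\bar w_{j-1}$. Its mean is $F(|\bar w_{j-1}|)$. By Lemma 2(c), its variance is at most $\gamma V_{j-1}$ whenever $|\bar w_{j-1}|$ lies in this range.

Apply (2) to the two tests built from $\bar w$. Use $\lambda=1$ for the first and $\lambda=(1-\gamma)/2$ for the second, whose average is at least $V_j$. This gives
$$|\bar w_j|-F(|\bar w_{j-1}|)\le V_{j-1}+J_j,\qquad V_j\le\gamma'V_{j-1}+CJ_j.$$
Since $t-1-\theta\ge C_3\Lambda$, we have $(\gamma')^{t-1-\theta}\le\varepsilon^2$. Using (14),
$$e_t(w'_{t-1})\le\varepsilon^2+J_t+C\sum_{\theta<j<t}(\gamma')^{t-1-j}J_j+o(1).$$

Insert this in (13) and sum over $t\in I_b$ with $t\le\tau$. The result is at most $\ell\varepsilon^2+CD^{(b)}+o(1)$. Each $D_t$ occurs in at most two of the $D^{(b)}$, so
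$$\sum_{2\ell<t\le\min\{\tau,M\}}\big(e_t(w_{t-1})^++\beta_t\big)\le CM\varepsilon^2+C\eta\sqrt\varepsilon+o(1).$$
For these tiers, (6) and Lemma 2(a) give (11) with $\xi_t=e_t(w_{t-1})^++\beta_t$. As $M\varepsilon^2=O(\varepsilon^{3/2})$, (12) follows for small $\eta$ and $\varepsilon$.

**Step 5: Collapse.** For $t\ge2\ell$, put $\tilde r_t=r_t-\sum_{2\ell<j\le t}\xi_j$. By (12), $|\tilde r_t-r_t|\le\sqrt\varepsilon$, and hence $\Delta(\tilde r_t)\le3\Delta(r_t)$. Therefore (11) gives
$$\tilde r_t\le\max\big\{\rho/4,\ \tilde r_{t-1}-\tfrac16c_1\Delta(\tilde r_{t-1})\big\}.$$
This sequence decreases until it is at most $\rho/4$, and then stays at most $\rho/4$.

Before that, it spends at most $1+12/(c_1\sqrt\varepsilon)$ steps within distance $\sqrt\varepsilon$ of $r_c$. On each side of $r_c$, it spends at most $1+6/(c_12^i\sqrt\varepsilon)$ steps at distance between $2^i\sqrt\varepsilon$ and $2^{i+1}\sqrt\varepsilon$. Summing over $i\ge0$, the total is at most
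$$\frac{36}{c_1\sqrt\varepsilon}+O(\Lambda)\le M-2\ell.$$
Thus $r_M\le\rho/4+\sqrt\varepsilon\le\rho/2$. $\square$

*Proof of Theorem 2.* Use $M$ and $B$ from the preceding proof. As $H$ is fixed, its conclusion holds w.h.p. for all windows simultaneously. Each backup lies in at most $M$ windows, so at most $M\kappa H/B$ windows contain more than $BN$ backups. Every other window ends in a tier with $r_t\le\rho/2$. Hence, w.h.p.,
$$Y\le\frac\rho2+\frac MH+\frac{M\kappa}{B}.$$
This is at most $\rho$ if $H\ge4M/\rho$ and $\kappa\le\rho B/(4M)$. Since
$$\frac BM\ge\frac{c\,\varepsilon}{\Lambda\min\{L+\Lambda,\varepsilon^{-1/2}\}},$$
part (i) follows.

For part (ii), backing up the entire catalog can only increase output. The catalog depends only on the map and the planner's randomization, so this is a policy with visibility 1 and capacity $\chi$. Apply part (i) with $L=1$. $\square$
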